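# CERChunker: Overlap Makes Complete-Evidence Chunking Tractable for RAG

Claude

*Autonomous unpublished manuscript*

## Abstract

A chunk index for retrieval-augmented generation (RAG) should return all the evidence for a question within a context budget. QESChunker (Zhao et al., 2026) fits indices to a surrogate of this goal, for which partitions are easy to optimize and overlap is NP-hard. We optimize complete-evidence recall itself, in the same hit-gated retrieval model, and show that the comparison reverses. For partitions of an $n$-block document, it is NP-hard to distinguish recall $1-\varepsilon$ from recall $\varepsilon$, even with $n^{1/2-\gamma}$ times more context. With overlap, for every $c>2$, a polynomial-time algorithm uses $c$ times the context and misses at most $3+4/(c-2)$ times as many questions as the best index of any size. The constant 2 is optimal unless P = NP, and the constant 3 is optimal under the Unique Games Conjecture. With arbitrarily small further loss, the index has linear size and the guarantee extends to held-out questions. Against a benchmark that may truncate its ranked hits, efficient static chunkers gain at most a constant factor over sliding windows in the worst case, but a query-time selector recovers constant-factor guarantees.

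## 1 Introduction

A RAG system cuts a document into chunks before it sees the questions. Short chunks separate evidence from the text that the retriever matches, and long chunks fill the context with irrelevant material. Complete-evidence recall at a returned-context budget measures both failures.

Zhao et al. (2026) proposed learning the chunks from question–evidence pairs. They evaluate complete-evidence recall, but their guarantees concern a coverage objective that gives partial credit for incomplete evidence and does not charge for returned context. Even an exact maximizer of coverage can have recall zero when recall near one is attainable (§3.1). Their work leaves open whether the recall itself can be optimized, what overlap contributes, and how much supervision is needed.

We answer these questions in their retrieval model. Our method, CERChunker (**C**omplete-**E**vidence **R**ecall Chunker), gives every interval a fractional score and keeps the maximal intervals above a threshold. This rounding is available only because chunks may overlap. We prove four groups of results.

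1. **Partitions are inapproximable.** Unless P = NP, no efficient non-overlapping chunker is within constant factors of the best partition, even with extra context (§4).
2. **Overlap admits constant factors, with optimal thresholds.** Context factor $c$ and error factor $\beta$ are achievable whenever $c>2$ and $(c-2)(\beta-3)\ge4$. The factors do not depend on the document length, the number of hits, or the shape of the evidence. Neither 2 nor 3 can be lowered (§5).
3. **The supervision needed scales with the number of chunks.** An efficient online version competes with every $K$-chunk index at the price of $O(K\log(en/K))$ additional misses. This order is optimal for deterministic learners (§6).
4. **Rank truncation marks the limit of static chunking.** Against a benchmark that may stop early among $\kappa$ ranked hits, the best efficient context factor for an index is $\Theta(\kappa)$. Selecting blocks at query time achieves context factor $O(\varepsilon^{-2})$ and error factor $1+\varepsilon$ (§7).

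## 2 Related Work

**Chunking and context selection.** Atomic blocks, evidence sets and the hit gate come from Zhao et al. (2026). For their coverage objective they give an exact dynamic program for partitions, and NP-hardness and a greedy approximation for overlap. Bennani and Moslonka (2026) find no measurable benefit from fixed overlap in their experiments; the benefit we prove concerns learned overlap. Bala (2026) studies packing retrieved snippets into a budget, and Liu and Ding (2026) study online prediction of evidence containment in text spans. We know of no earlier approximation guarantee for constructing a chunk index under complete-evidence recall. Trading storage against retrieved volume is the subject of indexability theory (Hellerstein et al., 2002).

**Rounding and learning.** We use threshold rounding as in vertex cover and prize-collecting problems (Hochbaum, 1982; Bienstock et al., 1993). Our online algorithm uses multiplicative weights over paths (Littlestone and Warmuth, 1994; Takimoto and Warmuth, 2003). The selector of §7 relaxes a global ordering to local ones, in the spirit of Cohen et al. (1999) and Christiano (2014). That a larger output class can make learning tractable goes back to Pitt and Valiant (1988).

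**Hardness.** Our reductions start from theorems of Dinur et al. (2005), Khot and Regev (2008), Austrin et al. (2017) and Zuckerman (2007), each stated where it is used. The last reduction borrows a colouring argument from Chekuri and Khanna (2004).

## 3 Problem Setup and Linear Tests

### 3.1 Blocks, evidence, and returned context

A document is a sequence of blocks $[n]=\{1,\dots,n\}$. A *question* is a pair $(R,H)$ of nonempty sets of blocks, its evidence and its hits. An *index* $S$ is a set of intervals, called *chunks*, and its *size* is $\sum_{C\in S}|C|$. Under the hit gate, the deduplicated returned context is

$$N_S(H)=\bigcup\{C\in S: C\cap H\ne\varnothing\}.$$

The index *serves* $(R,H)$ at budget $T$ if

$$\boxed{\,R\subseteq N_S(H)\quad\text{and}\quad |N_S(H)|\le T\,}$$

and *misses* it otherwise. An instance consists of $m$ questions and a positive integer $T$. Let $\mathrm{err}_T(S)$ be the fraction of questions missed, so that complete-evidence recall is $1-\mathrm{err}_T(S)$. Let $\mathrm{OPT}_T$ be the minimum of $\mathrm{err}_T$ over all indices, with no restriction on size or overlap.

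**Coverage does not control recall.** Take one question with $H=\{1\}$ and $R=\{n\}$, and $m-1$ questions with $H=R=\{1\}$. Full coverage requires the chunk $[1,n]$, which makes every question fail at every budget below $n$. Singleton chunks serve all but one question at budget 1.

### 3.2 Interval scores

For an interval $I$, put $z^S_I=1$ if some chunk of $S$ contains $I$, and $z^S_I=0$ otherwise. The vector $z^S$ lies in the polytope

$$Z=\{z:\ 0\le z_J\le z_I\le1\ \text{ for all intervals } I\subseteq J\}.$$

For $z\in Z$, let $S_\theta(z)$ consist of the inclusion-maximal intervals with $z_I\ge\theta$. By monotonicity, an interval $I$ lies in a chunk of $S_\theta(z)$ exactly when $z_I\ge\theta$.

For a block $p$, let $h^-\le p\le h^+$ be the nearest hits on each side. Let $\mathcal I(p,H)=\{[h^-,p],[p,h^+]\}$, omitting a side that has no hit. A chunk containing $p$ and any hit contains one of these intervals. Hence

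$$p\in N_S(H)\iff z^S_I=1\text{ for some }I\in\mathcal I(p,H).\tag{1}$$

### 3.3 A linear certificate for every miss

Fix $c\ge2$ and set

$$\theta=\frac{c}{3c-2},\qquad \delta=\frac{c-2}{3c-2},\qquad\text{so that}\qquad 1-2\theta=\frac{c\theta-1}{c-1}=\delta.\tag{2}$$

For $c>2$, write $\beta=1/\delta=3+4/(c-2)$. The *tests* of a question $(R,H)$ are the affine functions

$$\psi_r(z)=1-\sum_{I\in\mathcal I(r,H)}z_I,\qquad \psi_P(z)=\frac{\sum_{p\in P}z_{I_p}-T}{|P|-T}.$$

There is an evidence test $\psi_r$ for every $r\in R$. There is a context test $\psi_P$ for every set $P$ of more than $cT$ blocks and every choice of intervals $I_p\in\mathcal I(p,H)$. All tests map $Z$ into $[-1,1]$.

**Lemma 1 (Certificates).**

(a) *If $S$ serves a question at budget $T$, then $\psi(z^S)\le0$ for each of its tests.*

(b) *If $z\in Z$ and $S_\theta(z)$ misses a question at budget $cT$, then one can find in polynomial time a test of that question with $\psi(z)>\delta$.*

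*Proof.* (a) By (1), the sum in an evidence test is at least 1, and the sum in a context test is at most $|N_S(H)|\le T$.

(b) Suppose some $r\in R$ is not returned. Then the one or two intervals of $\mathcal I(r,H)$ have scores below $\theta$, so $\psi_r(z)>1-2\theta=\delta$.

Otherwise the returned set $P$ has size $xT$ with $x>c$. By (1), we can choose every $I_p$ to have score at least $\theta$. Then $\psi_P(z)\ge(x\theta-1)/(x-1)$. This expression is strictly increasing in $x$ and equals $\delta$ at $x=c$. ∎

## 4 Setting 1: Non-overlapping Indices

An index is *non-overlapping* if its chunks are disjoint. It is a *partition* if they also cover the document.

**Theorem 1 (Inapproximability of partitions).** *For all fixed $\varepsilon,\gamma\in(0,1/2)$, it is NP-hard to distinguish the following cases:*

- *some partition has $\mathrm{err}_T\le\varepsilon$;*
- *every non-overlapping index has $\mathrm{err}_{cT}\ge1-\varepsilon$, where $c=n^{1/2-\gamma}$.*

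A vertex set of a hypergraph is *independent* if it contains no whole edge. Its *density* is the fraction of vertices it contains. We will use the following reduction twice.

**Lemma 2 (Reduction).** *Fix $k\ge3$ and $\varepsilon,\gamma\in(0,1/2)$. From a $k$-uniform hypergraph one can construct in polynomial time an instance with these properties.*

(a) *An independent set of density $d$ yields a partition with recall at least $d$ at budget $T$.*

(b) *If all independent sets have density below $\varepsilon$, then every non-overlapping index has recall below $2\varepsilon$ at budget $n^{1/2-\gamma}T$. For $k=3$, this holds for every index.*

*Proof sketch.* Place evidence blocks and hits alternately along a line, so that each evidence block must join the hit on its left or on its right. When two evidence blocks join the same hit, disjointness forces their chunks to merge. We arrange the distances so that serving one vertex of an edge forces a long chunk onto one of the other $k-1$ vertices. Replicating the questions makes this cost exceed any permitted budget. The complete argument is in Appendix A. ∎

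*Proof of Theorem 1.* Dinur et al. (2005) prove the following for every $k\ge3$ and $\varepsilon'>0$. It is NP-hard to distinguish $k$-uniform hypergraphs with an independent set of density at least $1-\frac1{k-1}-\varepsilon'$ from those whose independent sets all have density below $\varepsilon'$. Apply Lemma 2 with parameter $\varepsilon'=\varepsilon/2$ and $k\ge1+2/\varepsilon$. ∎

**The exponent is optimal.** A question served by a partition at budget $T$ has at most $T$ hits, and its returned chunks contain fewer than $T$ gaps between adjacent blocks. Equally spaced cuts with period $\lceil T/\varepsilon\rceil$ and a random offset avoid all these gaps with probability at least $1-\varepsilon$. The resulting partition returns at most $T\lceil T/\varepsilon\rceil$ blocks. Using either this partition or the single chunk $[1,n]$ loses at most $\varepsilon$ recall, at context factor $\min\{\lceil T/\varepsilon\rceil,n/T\}\le\sqrt{2n/\varepsilon}$.

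## 5 Setting 2: Overlapping Indices

### 5.1 Threshold rounding

For questions $(R_j,H_j)$, $j\in[m]$, consider the following linear program in $z\in Z$, $\xi_j\in[0,1]$ and $u_{jp}\ge0$:

$$\begin{aligned}\text{minimize}\quad&\tfrac1m\textstyle\sum_j\xi_j\\ \text{subject to}\quad&\xi_j+\textstyle\sum_{I\in\mathcal I(r,H_j)}z_I\ge1&&(j\in[m],\ r\in R_j),\\ &u_{jp}\ge z_I-\xi_j&&(j\in[m],\ p\in[n],\ I\in\mathcal I(p,H_j)),\\ &\textstyle\sum_pu_{jp}\le T(1-\xi_j)&&(j\in[m]).\end{aligned}\tag{3}$$

> **Algorithm 1: CERChunker**
>
> 1. **Input:** the questions, the budget $T$, and $c\ge2$.
> 2. Solve (3) to obtain $z$.
> 3. **Return** $S_\theta(z)$, where $\theta=c/(3c-2)$.

**Theorem 2 (Approximation guarantee).** *Algorithm 1 runs in polynomial time. For $c>2$, its output $S$ satisfies*

$$\mathrm{err}_{cT}(S)\le\Big(3+\frac4{c-2}\Big)\,\mathrm{OPT}_T.$$

*For $c=2$, it satisfies $\mathrm{err}_{2T}(S)=0$ whenever $\mathrm{OPT}_T=0$.*

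*Proof.* The program has polynomial size. Given an optimal index $S^*$, take $z=z^{S^*}$. For a served question, take $\xi_j=0$ and let $u_{jp}$ indicate whether $p\in N_{S^*}(H_j)$. For a missed question, take $\xi_j=1$ and $u_{jp}=0$. This point is feasible by (1), so the value of (3) is at most $\mathrm{OPT}_T$.

At any feasible point, every test of question $j$ is at most $\xi_j$. For evidence tests this is the first constraint. For context tests it follows by rearranging

$$\sum_{p\in P}(z_{I_p}-\xi_j)\le\sum_pu_{jp}\le T(1-\xi_j).$$

By Lemma 1(b), every question missed by $S$ at budget $cT$ has $\xi_j>\delta$. For $c>2$, the fraction of such questions is at most $\mathrm{OPT}_T/\delta$. If $\mathrm{OPT}_T=0$, there are none, even when $\delta=0$. ∎

For example, on the first kind of instance in Theorem 1, the algorithm attains recall $1-5\varepsilon$ at budget $4T$.

**Length bounds.** Adding the constraints $z_I=0$ for $|I|>L_{\max}$ makes the output obey a maximum chunk length. The guarantee then holds against all indices that obey it.

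### 5.2 Linear size suffices

The rounded index may overlap heavily. The next result removes almost all of that storage cost, simultaneously for every possible question.

**Proposition 1 (Compression).** *For $\eta>0$, any index $S$ can be converted in polynomial time into an index $S'$ of size at most $(1+2/\eta)n$ such that, for every $H$,*

$$N_S(H)\subseteq N_{S'}(H)\quad\text{and}\quad|N_{S'}(H)|\le(1+2\eta)|N_S(H)|.$$

*Proof.* Discard chunks contained in other chunks, which does not change $N_S$. List the rest as $C_i=[a_i,b_i]$, with both endpoints increasing. *Junction* $i$ lies between $C_i$ and $C_{i+1}$, and its *cost* is $|C_i\cap C_{i+1}|$. Mark all junctions of cost zero.

Next scan $i$ from right to left. Let $j$ be the least index with $b_j-b_i>\eta|C_i|$. If $j$ exists and this scan has marked none of the junctions $i+1,\dots,j-1$, mark junction $i$. Its cost is at most $|C_i|<(b_j-b_i)/\eta$. All earlier marks of this scan lie at $j$ or beyond, so the ranges $(b_i,b_j]$ of different marks are disjoint. The scan therefore costs at most $n/\eta$. Perform the mirror-image scan for left endpoints.

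Split the list at all marked junctions, and replace each run of chunks by its union. The total length of these intervals is at most $n$ plus the cost of the marks, which gives the size bound. Every original chunk lies in a new chunk, which gives the inclusion.

By construction, the union of a run extends at most $\eta|C_i|$ beyond any of its members $C_i$ on either side. If the union meets $H$, so does some member. That member lies in a maximal interval $D$ of $N_S(H)$. Thus $N_{S'}(H)$ is covered by extending each such $D$ by at most $\eta|D|$ on both sides. ∎

With $\eta=1$, the index fits the storage budget $3n$ used by Zhao et al. With small $\eta$, the context factor of Theorem 2 is almost unchanged.

### 5.3 Both constants are optimal

**Theorem 3 (Optimal thresholds).**

(a) *For every fixed $c\in[1,2)$, it is NP-hard to distinguish $\mathrm{OPT}_T=0$ from $\mathrm{OPT}_{cT}>0$.*

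(b) *Assume the Unique Games Conjecture. For all sufficiently small $\varepsilon,\gamma>0$, it is NP-hard to distinguish $\mathrm{OPT}_T\le\frac13+\varepsilon$ from $\mathrm{OPT}_{cT}\ge1-\varepsilon$, where $c=n^{1/2-\gamma}$.*

Part (a) excludes every finite error factor when $c<2$. Part (b) excludes every error factor below 3, whatever constant $c$ is allowed.

*Proof.* (a) Austrin et al. (2017) prove the following for every $g\ge1$ and $w=2g+1$. Given a CNF formula with $w$ literals per clause, it is NP-hard to distinguish whether some assignment makes at least $g$ literals true in every clause, or the formula is unsatisfiable.

We may assume that each clause has distinct variables. To arrange this, make $2w-1$ copies of each variable, and substitute distinct copies into each clause in all possible ways. Taking majorities converts a satisfying assignment of the new formula into one of the old formula.

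Give each variable $x$ its own segment of $2L+1$ blocks, and label its two end blocks $x$ and $\neg x$. For each variable, add a question whose hits are the two ends and whose evidence is the middle block. For each clause, add a question whose hits and evidence are both the $w$ ends labelled by its literals. Set $T=(g+1)L+w$.

In the first case, make one chunk from each middle block to the end labelled by the false literal, and use singletons elsewhere. Each clause has at most $g+1$ false literals, so all questions are served at budget $T$.

In the second case, consider any index that serves the variable questions. Each middle block shares a chunk with an end of its segment. Choose one such end and declare its literal false. Some clause then has only false literals, and its question returns at least $w(L+1)$ blocks. For large constants $g$ and $L$, this exceeds $cT$.

(b) Under the conjecture, Khot and Regev (2008) prove the following for every $\varepsilon'>0$. It is NP-hard to distinguish 3-uniform hypergraphs with an independent set of density at least $\frac23-\varepsilon'$ from those whose independent sets all have density below $\varepsilon'$. Apply Lemma 2 with $k=3$ and parameter $\varepsilon'=\varepsilon/2$. ∎

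## 6 Held-out Questions

Suppose now that questions arrive one at a time. The learner deploys an index, observes the next question with its evidence, and may then revise the index.

Call an index an *antichain* if no chunk contains another. Every index is equivalent to the antichain of its maximal chunks.

> **Algorithm 2: Online CERChunker**
>
> 1. **Input:** $T$, $c>2$, $K\in[n]$ and $\alpha\in(0,1]$. Set $\tau=\alpha\delta/(1+\alpha)$.
> 2. Give each antichain $S$ weight $(K/n)^{2|S|}$.
> 3. In each round, let $z$ be the weighted average of the vectors $z^S$, and deploy $S_\theta(z)$.
> 4. After a miss at budget $cT$, take the test $\psi$ of Lemma 1(b), and multiply the weight of each $S$ by $e^{-\tau\psi(z^S)}$.

**Theorem 4 (Supervision bound).** *Algorithm 2 can be implemented with polynomially many real operations per round. On any sequence of questions, let $M$ be its number of misses at budget $cT$. Let $M^*$ be the number of misses at budget $T$ of any index with at most $K$ chunks. Then*

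$$M\le(1+\alpha)\beta M^*+\frac{8\beta^2}{\alpha}K\ln\frac{en}{K}.\tag{4}$$

*Consequently, suppose $m$ questions are drawn independently from any distribution, and $\hat S$ is the index deployed in a uniformly random round. With errors measured on fresh questions,*

$$\mathbb E\,\mathrm{err}_{cT}(\hat S)\le(1+\alpha)\beta\min_{|S|\le K}\mathrm{err}_T(S)+\frac{8\beta^2K\ln(en/K)}{\alpha m}.$$

*Proof.* **Misses.** An antichain is determined by its set of left endpoints and its set of right endpoints. The initial total weight is therefore at most

$$\sum_i\binom ni^2(K/n)^{2i}\le(1+K/n)^{2n}\le e^{2K}.$$

At an update, the weighted mean of $\psi(z^S)$ is $\psi(z)>\delta$, because $\psi$ is affine. We have $|\psi|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. So the total weight is multiplied by at most $1-\tau\delta+\tau^2\le e^{-\tau(\delta-\tau)}$.

By Lemma 1(a), the comparator's antichain loses no weight on questions that it serves. Its final weight is at least $(K/n)^{2K}e^{-\tau M^*}$. Comparing this with the total weight gives

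$$(\delta-\tau)M\le M^*+\frac{2K}{\tau}\ln\frac{en}{K}.$$

Since $\delta-\tau=\delta/(1+\alpha)$, this implies (4).

**Held-out error.** The index deployed in a round is independent of that round's question. Hence $\mathbb EM/m=\mathbb E\,\mathrm{err}_{cT}(\hat S)$. Take expectations in (4) with the best fixed comparator.

**Implementation.** Up to a common factor, the weights always have the form $(K/n)^{2|S|}\exp(\sum_Ig_Iz^S_I)$, with explicitly stored coefficients $g_I$. List the chunks of $S$ from left to right, and put $C_0=\varnothing$. An interval that lies in $C_i$ and in an earlier chunk also lies in $C_{i-1}$. Therefore

$$z^S_I=\sum_i\mathbf 1[I\subseteq C_i,\ I\not\subseteq C_{i-1}].$$

Form an acyclic graph on the intervals, with an edge whenever both endpoints increase. Add a source $\varnothing$ joined to every interval. Antichains are exactly the paths from this source, and their weights are products over edges. Forward and backward sums give all edge probabilities, and each $z_I$ is a sum of these. ∎

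For fixed $c$ and $\alpha$, a sample of $O(K\log(en/K)/\varepsilon)$ questions thus makes the additive error at most $\varepsilon$. Proposition 1 holds for unseen questions as well, so the learned index can also be compressed.

**Proposition 2 (The additive term is necessary).** *Let $g=\lfloor2c\rfloor+1$ divide $K-1$, and let $L$ be a power of two. Put $n=2L(K-1)+1$ and $T=2L$. Every deterministic online learner of indices can be forced to miss $\frac{K-1}{g}\log_2L$ questions at budget $cT$, on a sequence that one $K$-chunk index serves entirely at budget $T$.*

*Proof.* Divide the document into a spare block and $K-1$ segments of length $2L$. Arrange the segments in groups of $g$. Each group has a hidden value $t\in\{L+1,\dots,2L\}$. The comparator contains the spare block as a singleton, and the first $t$ blocks of each segment as a chunk.

Treat the groups in turn. Let $x$ be the least value in the upper half of the remaining range for $t$.

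- If the first $x$ blocks of some segment lie in no single deployed chunk, ask for its block $x$, with its block 1 as the only hit. Keep the values $t\ge x$.
- Otherwise, ask for the spare block, with hits at the spare block and at block $x$ of all $g$ segments. The learner returns more than $gL>cT$ blocks. Keep the values $t<x$.

In both cases the learner misses, and every remaining comparator serves the question. Each group permits $\log_2L$ rounds. ∎

## 7 Setting 3: Rank Truncation

Many systems add context in rank order until the budget is full. To model this, let the hits be ordered. Say that $S$ serves $(R,H)$ *with truncation* if it serves $(R,H')$ for some prefix $H'$ of $H$.

Truncation can only help the indices constructed above. Theorem 1 also remains true (Appendix A). However, the benchmark becomes stronger, since it no longer pays for hits that come after the evidence has been found.

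### 7.1 Static indices gain little over sliding windows

Suppose each question has at most $\kappa$ hits. The index of all intervals of length at most $T$ uses no supervision. At budget $2\kappa T$, it serves every question that any index serves with truncation at budget $T$. In the worst case, an efficient static chunker can improve this factor by at most a constant.

**Theorem 5 (Limit of static chunking).** *Fix $\kappa\ge5$ and $1\le c<\kappa-3$. Unless P = NP, no polynomial-time algorithm distinguishes the following cases, for questions with at most $\kappa$ hits:*

- *some partition serves all questions with truncation at budget $T$;*
- *no index serves all questions with truncation at budget $cT$.*

*Proof sketch.* Long chunks in one part of the document can make a late hit unaffordable, which forces a long chunk elsewhere. A chain of these implications makes each vertex of a graph choose a colour. Further questions forbid monochromatic cliques on $\kappa-3$ vertices. The complete argument is in Appendix B. ∎

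### 7.2 Query-time selection removes the barrier

A *selector* sees the ordered hits and returns a set of blocks. It misses if that set does not contain the evidence, which is revealed afterwards.

**Theorem 6 (Competing with every static index).** *Let $\varepsilon\in(0,1]$ and $k=\lceil6/\varepsilon\rceil$. There is an online selector that uses $n^{O(k)}$ real operations per question and returns at most $k^2T$ blocks, whose number of misses on any sequence satisfies*

$$M\le(1+\varepsilon)M^*+4k^2n^k\ln n.$$

*Here $M^*$ is the least number of misses of any index with truncation at budget $T$.*

*Proof sketch.* The rank at which an index returns block $p$ depends on the index only through the interval $N_S(\{p\})$. The order of any $k$ blocks is therefore governed by polynomially many hypotheses, which we learn separately for each $k$-set. The selector repeatedly discards the block least likely to come first in a random $k$-set. If it discards evidence, it has disagreed on most of these $k$-sets with every index that serves the question. The complete argument is in Appendix C. ∎

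## 8 Limitations

All results use the hit gate as the model of retrieval. They do not capture how a chunk's length affects its embedding or how recall affects generated answers. We report no experiments. Our algorithms do not impose a minimum chunk length or reward punctuation boundaries.

The lower bounds are worst-case, and Theorem 1 uses questions with many hits. Theorem 3 establishes the two limits of the curve $(c-2)(\beta-3)=4$, but we do not know the optimal trade-off between them. Theorem 6 is a tractability result; its running time and additive term are too large for direct use.

## 9 Conclusion

Under complete-evidence recall, the requirement that chunks be disjoint is itself a computational obstacle. Allowing overlap yields a linear-size index that competes with every other index, can be learned efficiently from questions, and approaches the hardness thresholds for context and for error. Competing with a rank-truncated benchmark within constant factors requires selecting blocks at query time.

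## A Full Proof of Lemma 2

We use unweighted hypergraphs; the vertex weights in the cited hardness results are removed by the standard duplication of vertices. Let the hypergraph have $E\ge1$ edges. Put $s=k-1$, and let $L\ge2$ be the least integer with

$$L^{2\gamma}\ge k(3kE)^{3/2}/\varepsilon.\tag{5}$$

This number is polynomial in $E$.

**The gadget.** A gadget is a segment $[a_0,a_{s-1}]$ with marked blocks

$$a_0<r_1<a_1<\dots<r_{s-1}<a_{s-1}.$$

The distances are:

- $r_i-a_{i-1}=L$ for all $i$;
- $a_i-r_i=2$ for $0<i<s-1$;
- $a_{s-1}-r_{s-1}=L$.

The gadget has at most $2kL$ blocks. Its $s$ *ports* are $p_0=a_0$, $p_{s-1}=a_{s-1}$, and $p_i=r_i+1$ for $0<i<s-1$.

Say that $r_i$ *goes left* if it shares a chunk with $a_{i-1}$, and *goes right* if it shares a chunk with $a_i$. The gadget is *satisfied* if every $r_i$ does at least one of these.

*Claim 1. For each $i$, some partition of the gadget satisfies it and puts every port other than $p_i$ in a chunk of at most three blocks.*

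Use the chunks $[r_j,a_j]$ for $1\le j\le i$ and $[a_{j-1},r_j]$ for $j>i$. If two of these share $a_i$, merge them. Make all other blocks singletons. Each port other than $p_i$ is then a singleton or the middle of a three-block chunk.

*Claim 2. If a non-overlapping index satisfies the gadget, then some port lies in a chunk containing more than $L$ blocks of the gadget. For $s=2$, this holds for every index.*

If $r_1$ goes left, use $p_0$. If $r_{s-1}$ goes right, use $p_{s-1}$. For $s=2$, these cases are exhaustive. Otherwise $r_1$ goes right and $r_{s-1}$ goes left, so there is an $i$ for which $r_i$ goes right and $r_{i+1}$ goes left. Both chunks contain $a_i$, so they coincide by disjointness. This chunk contains $p_i$ and $[a_i,r_{i+1}]$.

**The instance.** In each edge $e$, choose one vertex as its *owner*, and assign the other $s$ vertices to the $s$ ports. The document consists of a gadget $(e,\ell)$ for each edge $e$ and each $\ell\in[L]$, followed by $L^2$ padding blocks and a final block. Thus $n\le3kEL^2$. Set $T=3kEL$.

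There is a question $(v,\ell)$ for each vertex $v$ and each $\ell\in[L]$, defined as follows.

- For each edge $e$ owned by $v$, the blocks $a_i$ of gadget $(e,\ell)$ are hits, and its blocks $r_i$ are evidence.
- For each other edge $e\ni v$, the port of $v$ in every gadget $(e,\ell')$, $\ell'\in[L]$, is a hit.
- The final block is both a hit and evidence.

The question has no hits other than the $a_i$ inside a gadget that it owns. By (1), its evidence there is returned exactly when that gadget is satisfied.

**Proof of (a).** Let $J$ be independent. If the owner of $e$ is outside $J$, use singletons in all gadgets of $e$. Otherwise some other vertex of $e$ is outside $J$; apply Claim 1 with that vertex's port in all gadgets of $e$. Use singletons outside the gadgets.

Every question $(v,\ell)$ with $v\in J$ receives all its evidence. It receives at most $2kL$ blocks for each edge that $v$ owns, and at most $3L$ blocks for each other edge containing $v$. The total is at most $2kEL+1\le T$.

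**Proof of (b).** By (5),

$$n^{1/2-\gamma}T\le(3kE)^{3/2}L^{2-2\gamma}\le\varepsilon L^2/k.\tag{6}$$

Suppose an index of the permitted kind has recall at least $2\varepsilon$ at budget $n^{1/2-\gamma}T$. The vertices with at least $\varepsilon L$ served questions then have density at least $\varepsilon$, so they contain an edge $e$.

The served questions of the owner of $e$ give at least $\varepsilon L$ satisfied gadgets of $e$. Claim 2 selects a port in each. Some vertex $v\in e$ has its port selected in at least $\varepsilon L/k$ of them. The gadgets are disjoint, so every question of $v$ returns more than $\varepsilon L^2/k$ blocks. By (6), none of these questions is served, which contradicts the choice of $e$. ∎

**Truncation.** Rank the final block last in every question. By (6), no affordable chunk crosses the padding. Only the full list of hits can therefore return the final block within the budget, and the lemma holds unchanged with truncation.

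## B Full Proof of Theorem 5

Put $b=\kappa-3$. Choose a constant $L\ge3$ with $b(L+1)>c(L+b)$, and set $T=L+b$. Let $G$ be a graph on $N$ vertices, and let $Q\in[N]$.

**The instance.** For each vertex $v$ and colour $i\in[Q]$, create a *bundle* $(v,i)$ of $b$ segments, each with $2L+1$ blocks. Separate all segments by more than $cT$ padding blocks. There are three types of question.

1. For each segment of bundle $(v,i)$, one question has the middle block of that segment as evidence. Its first two hits are the two ends of the segment. If $i>1$, these are followed by the $b$ right ends in bundle $(v,i-1)$, and then by the middle block itself.
2. For each $v$, one question has the $b$ right ends in bundle $(v,Q)$ as both hits and evidence.
3. For each $b$-clique of $G$, each colour $i$, and each choice of one segment from bundle $(v,i)$ for every clique vertex $v$, one question has the left ends of the chosen segments as both hits and evidence.

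Hits of types 2 and 3 are ordered arbitrarily. The instance has polynomial size, and each question has at most $\kappa$ hits.

Call a segment *left-long* if its left end shares a chunk with its middle block. Define *right-long* in the same way.

**Forward implication.** Suppose $G$ has a proper colouring $f$ with $Q$ colours. In bundles $(v,i)$ with $i<f(v)$, make the last $L+1$ blocks of each segment a chunk. In bundle $(v,f(v))$, do the same with the first $L+1$ blocks. Use singletons elsewhere.

A type 1 question with $i\le f(v)$ is served by its first two hits, using $L+2$ blocks. One with $i>f(v)$ is served by its full list, using $b+3$ blocks. A type 2 question uses $b$ blocks. A type 3 question uses at most $L+b$ blocks, because at most one vertex of the clique has colour $i$. All these quantities are at most $T$.

**Reverse implication.** Suppose an index serves all questions with truncation at budget $cT$. No chunk returned within this budget meets two segments. Questions of types 2 and 3 therefore need their full lists of hits.

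We claim that every vertex $v$ has a left-long segment in one of its bundles. Suppose not. The type 1 questions force all segments of $(v,1)$ to be right-long. If all segments of $(v,i-1)$ are right-long, their right ends return at least $b(L+1)>cT$ blocks. The type 1 questions of $(v,i)$ then cannot use their last hit, so all segments of $(v,i)$ are right-long too. By induction this holds for $(v,Q)$. The type 2 question of $v$ is then missed, a contradiction.

Colour each $v$ with some $i$ for which bundle $(v,i)$ has a left-long segment. No $b$-clique is monochromatic, since otherwise one of its type 3 questions would return at least $b(L+1)>cT$ blocks.

By Ramsey's bound, a graph on $N'$ vertices with no $b$-clique has an independent set of size at least $\lfloor(N')^{1/(b-1)}\rfloor$. Removing such sets repeatedly colours each class properly with $O(N^{1-1/b})$ colours. Hence $\chi(G)=O(QN^{1-1/b})$.

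**Hardness.** Run a hypothetical distinguishing algorithm for every $Q\in[N]$. Let $Q^*$ be the least value for which it reports the first case. The two implications give

$$Q^*\le\chi(G)\le O(Q^*N^{1-1/b}).$$

Zuckerman (2007) proves that approximating the chromatic number within $N^{1-\gamma}$ is NP-hard for every $\gamma>0$. The algorithm would therefore imply P = NP. ∎

## C Full Proof of Theorem 6

Assume $n>k^2T$, since otherwise we can return the whole document.

**Local hypotheses.** A *label* of block $p$ is either an interval containing $p$ or the empty set. Each block has at most $n^2$ labels. Given ordered hits, the *arrival time* of a labelled block is the rank of the first hit in its label, or $\infty$ if there is none. Order labelled blocks by arrival time, breaking ties by position.

An index $S$ gives $p$ the label $N_S(\{p\})$. We have $p\in N_S(H')$ exactly when this label meets $H'$. So if $S$ serves a question with truncation at budget $T$, fewer than $T$ blocks precede any evidence block.

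**The selector.** For each $k$-set $A\subseteq[n]$, keep a table of weights on its at most $n^{2k}$ labellings. All weights start at 1. For the current hits and $r\in A$, let $x_{A,r}$ be the weighted fraction of labellings in which $r$ comes first in $A$. Thus $\sum_{r\in A}x_{A,r}=1$.

Start with $U=[n]$. Score each $r\in U$ by the average of $x_{A,r}$ over the $k$-sets with $r\in A\subseteq U$. The mean score is $1/k$. Remove a block of least score, and repeat until $|U|=k^2T$. Return $U$.

After a miss, choose a removed evidence block $r$, and let $U$ be the set from which it was removed. For each $k$-set $A$ with $r\in A\subseteq U$, assign loss $1/\binom{|U|-1}{k-1}$ to the labellings of $A$ in which $r$ is not first. All other losses are zero. Multiply each weight by $1-\text{loss}/k$. Each round takes $n^{O(k)}$ operations.

**Loss in one update.** Summed over the tables, the weighted mean loss equals one minus the score of $r$ when it was removed. It is therefore at least $1-1/k$.

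The labellings induced by the comparator have total loss at most 1. If the comparator serves the question, fewer than $T$ blocks precede $r$. By a union bound, its total loss is then at most

$$\frac{(k-1)T}{|U|-1}\le\frac1k.$$

**Summing the updates.** Fix a table. Let $X$ be its cumulative weighted mean loss, and let $Y$ be the cumulative loss of the comparator's labelling. The final total weight of the table is at most $n^{2k}e^{-X/k}$. Since $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$ and losses lie in $[0,1]$, the comparator's labelling has final weight at least $e^{-(1/k+1/k^2)Y}$. Hence

$$X\le(1+1/k)Y+2k^2\ln n.$$

Summing over the at most $n^k$ tables gives

$$\Big(1-\frac1k\Big)M\le\Big(1+\frac1k\Big)\Big(\frac Mk+M^*\Big)+2k^2n^k\ln n.$$

For $k\ge6$, we have $1-2/k-1/k^2\ge1/2$ and

$$\frac{1+1/k}{1-2/k-1/k^2}\le1+\frac6k\le1+\varepsilon.$$

Rearranging proves the theorem. ∎
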